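# Learning semilinear sets with few linear sets: an undecidable exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The width of a semilinear set is the least number of linear sets whose union it is. Takada showed that every semilinear set can be identified via subset and superset queries. We ask how close to the width the number of linear sets in the output can be. For $n\ge 10$ and an explicit function $N(n)=\Theta(2^n/\sqrt n)$, we show that (1) in each dimension $k\ge5$, no algorithm distinguishes width at most $n$ from width greater than $N(n)$; (2) hence, in these dimensions, no procedure that identifies all semilinear sets and halts can guarantee at most $N(n)$ linear sets for targets of width at most $n$, whatever its running time; (3) in dimensions one and two, the width is computable and a learning procedure can attain it.

## 1. Introduction

Semilinear sets describe the behavior of many grammars and concurrent systems. They are useful because their basic decision problems, such as inclusion and equivalence, are solvable [6].

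Takada [13] studied their exact identification. He showed that a linear set can be learned in polynomial time via superset queries, with a single linear set as the output. He also gave a procedure that identifies every semilinear set via subset and superset queries, but its output may contain many more linear sets than necessary. He called a set *$n$-linear* if it is a union of $n$ linear sets and of no fewer. We call this $n$ the *width* of the set. This paper asks how far his general procedure can be improved if we disregard time and want only an output whose number of linear sets is close to the width.

Other work on learning treats PAC-learnability [1, 14] and query learning of special families, such as unions of hypercubes [10] and of intersecting affine modules in dimension one [7]. Work on descriptional complexity bounds the representations produced by Boolean operations [3, 4] and the number of linear sets in Parikh images of automata [14]. These results do not settle whether the width of a given set can be computed or approximated. The closest method we know is that of Barceló, Figueira and Morvan [2]. They use configuration graphs to prove that colorability of an automatic graph by a fixed number (at least two) of regular sets is undecidable.

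For $n\ge10$, put
$$N(n)=\Big\lfloor \tfrac12\binom{n-4}{\lfloor (n-4)/2\rfloor}\Big\rfloor .$$
Then $N(n)\ge n$ and $N(n)=\Theta(2^n/\sqrt n)$. For example, $N(20)=6435$. Our results are as follows.

- For each $k\ge5$ and $n\ge10$, no algorithm distinguishes semilinear subsets of $\mathbb N^k$ of width at most $n$ from those of width greater than $N(n)$. This holds even for inputs given by at most $2N(n)+n$ linear sets.
- For the same $k$ and $n$, no procedure that identifies all semilinear sets and halts can guarantee at most $N(n)$ linear sets for targets of width at most $n$. A procedure that has to halt only on these targets can, but its running time has no recursive bound in the minimum size of the target.
- For $k\le2$, the width is computable, and every semilinear set can be identified with the least possible number of linear sets.

Section 2 gives definitions. Section 3 turns a counter machine into a graph that needs two colors or many, according to the outcome of the computation. Section 4 turns the graph into a semilinear set and proves the lower bound. Section 5 treats dimension two, and Section 6 applies the results to learning.

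## 2. Preliminaries

For $c\in\mathbb N^k$ and a finite set $P\subseteq\mathbb N^k$, the *linear set* $L(c;P)$ is $c+M$, where $M$ is the monoid generated by $P$. We call $c$ its *constant* and the elements of $P$ its *periods*. A *semilinear set* is a finite union of linear sets, and a *representation* lists their constants and periods. As in [13], the *size* of a representation is the sum of all its entries. We write $\rho(S)$ for the width of $S$.

We use three known results.

**Proposition 2.1** (Ginsburg and Spanier [6]). *The semilinear sets are effectively the sets definable in Presburger arithmetic. In particular, they are effectively closed under Boolean operations, and their inclusion and finiteness problems are solvable.*

Our two-counter machines are deterministic and start with both counters zero. In each step, the state and the set of zero counters determine the next state and a change of at most one in each counter. Counters never become negative. There are two halting states, accepting and rejecting, and both differ from the initial state.

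The next proposition is the usual recursive inseparability theorem, combined with Minsky's simulation of Turing machines [12].

**Proposition 2.2.** *No algorithm halts on every two-counter machine, answers yes on those that accept, and answers no on those that reject.*

**Proposition 2.3** (Lyusternik and Shnirel'man; see [11]). *If $D$ closed sets cover the boundary of a cube centered at the origin of $\mathbb R^D$, then one of them contains a pair of points $y,-y$.*

## 3. Multiplier graphs

**Definition 3.1.** A *multiplier graph* $G$ is given by

1. a finite loopless graph $\bar G$, whose vertices are called *tracks* and whose adjacent pairs are called *linked*;
2. an even modulus $\Pi$;
3. for each linked pair $\{t,t'\}$, odd positive integers $a$ for $t$ and $b$ for $t'$, and a set of odd residues modulo $\Pi$.

The vertices of $G$ are the pairs $(t,x)$, where $t$ is a track and $x$ is odd and positive. For a linked pair, $G$ joins $(t,sa)$ to $(t',sb)$ whenever $s>0$ has one of the specified residues.

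All colorings below are proper. A coloring of $G$ is *periodic* if, for some even $K>0$, the vertices $(t,x)$ and $(t,x+K)$ always have the same color.

The following construction stores counters as exponents of primes, as Minsky does [12]. It arranges that a rejecting computation produces a discrete Borsuk graph, in which nearly antipodal points are adjacent (see [11]).

**Theorem 3.2.** *From a two-counter machine and an integer $D\ge2$, one can compute a multiplier graph $G$ with at least three tracks, and a coloring of $\bar G$ with $2D$ colors, such that*

1. *if the machine accepts, then $G$ has a periodic coloring with two colors;*
2. *if the machine rejects, then $G$ has no coloring with $D$ colors.*

**Proof.** Add to the machine a third counter and a *phase* in $\mathbb Z/3\mathbb Z$. Both start at zero and increase by one in every step. The *mode* of a configuration consists of its state, its phase and its set of zero counters. The initial configuration is the only configuration with the initial mode. Call two configurations *neighbors* if they are equal or one is the successor of the other.

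A track is a tuple
$$t=(\mu_1,\dots,\mu_D;\ \sigma_1,\dots,\sigma_D),$$
where the $\mu_i$ are modes, at least one $\mu_i$ has the rejecting state, and $\sigma_i\in\{+1,-1\}$. Tracks $t,t'$ are linked if the following hold for every $i$.

- (a) Either $\mu_i=\mu_i'$, or the step prescribed by one of these modes produces the state and phase of the other.
- (b) $\sigma_i\ne\sigma_i'$, unless $\mu_i$ or $\mu_i'$ is the initial mode.

Give $t$ the color $(i,\sigma_i)$, where $i$ is least such that $\mu_i$ is rejecting. By (b), linked tracks have different colors. Thus $\bar G$ is loopless and is colored with $2D$ colors.

Choose distinct odd primes $p_{ih}$ for $1\le i\le D$ and $1\le h\le3$. Call $(t,x)$ *consistent* if, for all $i,h$, the prime $p_{ih}$ divides $x$ exactly when $\mu_i$ declares counter $h$ nonzero. A consistent vertex encodes configurations $\kappa_1,\dots,\kappa_D$, where $\kappa_i$ has mode $\mu_i$ and its counters are the exponents of $p_{i1},p_{i2},p_{i3}$ in $x$.

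For linked $t,t'$, the phases determine in each coordinate whether (a) describes no step, a forward step or a backward step. Hence they determine a change $\delta_{ih}$ of each counter. Put $\lambda=\prod p_{ih}^{\delta_{ih}}$. Join $(t,x)$ to $(t',x')$ if both are consistent and $x'=\lambda x$.

If $\lambda=b/a$ in lowest terms, such pairs have the form $(x,x')=(sa,sb)$ with $s$ odd. Their consistency depends only on $s$ modulo $\Pi=2\prod p_{ih}$. So we have defined a multiplier graph. Along any edge, $\kappa_i$ and $\kappa_i'$ are neighbors for every $i$.

(1) Suppose that the machine accepts after $T$ steps. Let $A$ be the set of configurations whose computation reaches the last configuration of this run. Then $A$ contains the initial configuration, is closed under taking neighbors, and contains no rejecting configuration. Because of the third counter, each member of $A$ reaches the last configuration within $T$ steps. Hence $A$ is finite.

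Color a consistent vertex by $\sigma_i$, where $i$ is least with $\kappa_i\notin A$. This index exists because some $\kappa_i$ is rejecting. It is the same at both ends of an edge, and neither $\kappa_i$ nor $\kappa_i'$ is initial. By (b), the two colors differ. The inconsistent vertices are isolated, and we color them $+1$. If all counters in $A$ are less than $E$, this coloring has period $2\prod p_{ih}^{E}$.

(2) Suppose that the run $\kappa(0),\dots,\kappa(T)$ rejects. To each integer point $v$ on the boundary of $[-T,T]^D$, assign the vertex $V(v)$ that encodes $\kappa(|v_1|),\dots,\kappa(|v_D|)$, has no further prime factors in $x$, and has $\sigma_i=+1$ exactly when $v_i\ge0$. Some $|v_i|$ equals $T$, so the required track exists.

If $\|v+v'\|_\infty\le1$, then $V(v)$ and $V(v')$ are adjacent. Indeed, $|v_i|$ and $|v_i'|$ differ by at most one, and $\sigma_i=\sigma_i'$ is possible only when $v_i=0$ or $v_i'=0$.

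Assume that $G$ has a coloring with $D$ colors. For each color, take the real boundary points within $\ell_\infty$-distance $1/2$ of some $v$ such that $V(v)$ has that color. These $D$ closed sets cover the boundary. By Proposition 2.3, one of them contains antipodal points. This gives $v,v'$ of the same color with $\|v+v'\|_\infty\le1$, a contradiction. □

## 4. Lower bounds for the number of linear sets

Let $G$ be a multiplier graph with tracks $1,\dots,r$, where $r\ge3$. We represent its vertices by points and omit the sums of adjacent points. Covering the vertex points by linear sets then amounts to coloring $G$. The difficulty is to cover all the other points cheaply.

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb N^r$, and let $\omega(z)$ be the number of odd coordinates of $z$. Put
$$\Omega=\{(\ell,z)\in\mathbb N\times\mathbb N^r \mid \omega(z)\le\ell,\ \omega(z)\equiv\ell \pmod 2\}.$$
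This is a monoid. We call $\ell$ the *level*. A *hole* is a point $(2,xe_i+ye_j)$ such that $(i,x)$ and $(j,y)$ are adjacent in $G$. Let $U_G$ be $\Omega$ with the holes removed.

The next lemma uses an antichain to separate all linked pairs by logarithmically many cuts. This device is known from arc colorings of digraphs [8].

**Lemma 4.1.** *Suppose that $\bar G$ has a coloring with at most $\binom{B}{\lfloor B/2\rfloor}$ colors, and that $G$ has a periodic coloring with $q$ colors. Then $U_G$ is a union of at most $q+B+2$ linear sets, which can be computed from the two colorings.*

**Proof.** All our linear sets have constant zero and periods in $\Omega$. So it suffices to check that they avoid the holes and together cover $U_G$.

*The vertex points.* Let $K$ be the period of the coloring of $G$. For each color, take as periods all $(0,Ke_i)$, and all $(1,xe_i)$ such that $x<K$ and $(i,x)$ has that color. These $q$ sets cover all points $(1,xe_i)$ of $\Omega$. If one of them contains $(2,xe_i+ye_j)$ with $i\ne j$ and $x,y$ odd, then $(i,x)$ and $(j,y)$ have the same color. Hence that point is not a hole.

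*Two auxiliary sets.* Let $L_>$ have the periods $(0,2e_i)$ for all $i$, and $(1,e_i+2e_j)$ for $i>j$. Let $L_<$ have the periods

- $(0,2e_i)$ for all $i$, and $(1,e_i+2e_j)$ for $i<j$;
- $(2,0)$, and $(2,e_i+e_j+2e_l)$ for distinct $i,j,l$;
- $(2,e_i+e_j)$ for distinct unlinked $i,j$;
- all $(\ell,z)\in\Omega$ with $3\le\ell\le6$ and $z\in\{0,1\}^r$.

Consider a point of either set that has level two and whose support is a linked pair $\{i,j\}$. Apart from periods of level zero, it uses either $(2,0)$ or the same period of level one twice. Its coordinates are therefore even, and it is not a hole.

These two sets cover level zero and the rest of level one. They also cover every $(\ell,z)\in\Omega$ with $\ell\ge3$. To see this, write $(\ell,z\bmod2)$ as a sum of distinct vectors $(1,e_i)$ and copies of $(2,0)$, and group the summands into blocks of level between three and six. At level two, they leave only the points $(2,xe_i+ye_j)$ with $x,y$ odd and $i,j$ linked.

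*The linked pairs.* Assign distinct $\lfloor B/2\rfloor$-element subsets of $\{1,\dots,B\}$ to the colors of $\bar G$, and let $A_i$ be the subset assigned to track $i$. For linked $i,j$, both $A_i\setminus A_j$ and $A_j\setminus A_i$ are nonempty.

Put $w_{ij}=w_{ji}=ae_i+be_j$, with $a,b$ as in Definition 3.1. The holes of this pair are the points $(2,sw_{ij})$ with $s$ in the specified residue classes. Let $Y_{ij}$ be the set of $(2,z)\in U_G$ such that $z_i,z_j$ are odd and
$$z=\xi e_i+\eta w_{ij}\qquad\text{for real }\xi\ge0,\ \eta>0.$$
The sets $Y_{ij}$ and $Y_{ji}$ contain all the remaining points of this pair.

Let $F_{ij}$ be the finite subset of $Y_{ij}$ with $\xi\le2$ and $\eta\le\Pi$. We stay in $Y_{ij}$ if we subtract $2e_i$ when $\xi>2$, or $\Pi w_{ij}$ when $\eta>\Pi$. Hence
$$Y_{ij}\subseteq F_{ij}+\mathbb N(0,2e_i)+\mathbb N(0,\Pi w_{ij}).$$

For $1\le h\le B$, let $L_h$ have the periods

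- $(0,2e_i)$ for each $i$ with $h\in A_i$;
- $(0,\Pi w_{ij})$ and the elements of $F_{ij}$, for each linked pair with $h\in A_i\setminus A_j$.

These $B$ sets cover every $Y_{ij}$.

Suppose that $L_h$ contains a hole. This hole is the sum of one element of some $F_{ij}$, with $h\in A_i\setminus A_j$, and of periods of level zero. Its support is $\{i,j\}$, so the only such periods available are $(0,2e_i)$ and $(0,\Pi w_{ij})$. A hole has $\xi=0$, so the first is not used. Subtracting the copies of the second shows that the element of $F_{ij}$ is itself a hole, a contradiction. □

We now reduce the dimension to five, using the fact that the cyclic polytopes of dimension four are neighborly [5]. Put
$$u_t=(1,t,t^2,t^3,t^4),\qquad o=u_1+\dots+u_r.$$
For $1\le i,j\le r$, including $i=j$, let $f_{ij}$ be the linear form on $\mathbb R^5$ given by the coefficients of the polynomial $(t-i)^2(t-j)^2$. Thus $f_{ij}(u_t)$ is zero for $t\in\{i,j\}$ and at least one otherwise. Also $f_{ij}(o)>0$, since $r\ge3$. Choose an integer $C$ greater than every $2f_{ij}(o)$, and define
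$$\pi(\ell,z)=\ell o+C\sum_t z_tu_t,\qquad S_G=\pi(U_G)\subseteq\mathbb N^5.$$
Since $\pi$ maps linear sets to linear sets, Lemma 4.1 also holds for $S_G$.

**Lemma 4.2.** *If $S_G$ is a union of $q$ linear sets, then $G$ has a coloring with $q$ colors.*

**Proof.** Color $(i,x)$ by one of the linear sets that contain $\pi(1,xe_i)$. Suppose that adjacent vertices give points $p=\pi(1,xe_i)$ and $p'=\pi(1,ye_j)$ in the same set $L(c;P)\subseteq S_G$. Note that $i\ne j$.

The form $f_{ii}$ is nonnegative on $S_G$, and hence on $P$. Therefore $f_{ii}(c)\le f_{ii}(p)=f_{ii}(o)$. Write $c=\pi(\ell,z)$ with $(\ell,z)\in U_G$. By the choice of $C$, we have $\ell\le1$, and $z$ is supported in $\{i\}$. The same argument shows that $z$ is supported in $\{j\}$, so $z=0$. Since $(1,0)\notin\Omega$, we get $c=0$.

It follows that $p+p'\in S_G$, say $p+p'=\pi(\ell',z')$ with $(\ell',z')\in U_G$. The equality $f_{ij}(p+p')=2f_{ij}(o)$ forces $z'$ to be supported in $\{i,j\}$, and then $\ell'=2$. As $u_i,u_j$ are independent, $z'=xe_i+ye_j$. So $(\ell',z')$ is a hole, a contradiction. □

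**Theorem 4.3.** *Let $k\ge5$ and $n\ge10$. No algorithm halts on every representation of a set $S\subseteq\mathbb N^k$ by at most $2N(n)+n$ linear sets, answers yes if $\rho(S)\le n$, and answers no if $\rho(S)>N(n)$.*

**Proof.** Appending zero coordinates preserves width, so we may assume $k=5$. Given a machine, apply Theorem 3.2 with $D=N(n)$, and put $B=n-4$. Then $2D\le\binom B{\lfloor B/2\rfloor}$.

The coloring of $\bar G$ induces a periodic coloring of $G$. Lemma 4.1 therefore computes a representation of $S_G$ by at most $2D+B+2\le2N(n)+n$ linear sets.

If the machine accepts, Lemma 4.1 with $q=2$ gives $\rho(S_G)\le n$. If it rejects, Lemma 4.2 gives $\rho(S_G)>N(n)$. The theorem follows from Proposition 2.2. □

In particular, if $k\ge5$ and $g(n)=o(2^n/\sqrt n)$, no algorithm always returns a number between $\rho(S)$ and $g(\rho(S))$. An argument in the style of Hartmanis [9] gives a lower bound on size as well.

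**Corollary 4.4.** *Let $k\ge5$ and $n\ge10$, and let $f$ be a total recursive function. There is a set $S\subseteq\mathbb N^k$ with $\rho(S)\le n$ such that every representation by at most $N(n)$ linear sets has size greater than $f(m)$. Here $m$ is the minimum size of a representation of $S$.*

**Proof.** Suppose not. Given $S$, compute $m$ by exhaustive search. Then test whether $S$ has a representation of size at most $f(m)$ by at most $N(n)$ linear sets. This algorithm contradicts Theorem 4.3. □

## 5. Computing the width in dimension two

**Theorem 5.1.** *The width of a semilinear subset of $\mathbb N^2$ is computable.*

Fix $S$ and $n$. We shall transform any cover of $S$ by $n$ linear subsets into a cover by at most $n$ linear subsets of computably bounded size. Exhaustive search then decides whether $\rho(S)\le n$. Throughout this section, computations may use $S$ and $n$.

For a linear set $c+M$, let $\Lambda$ be the group and $K$ the real cone generated by $M$. We use two standard facts.

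- (F1) If $y,p\in\Lambda$ and $p$ is interior to the two-dimensional cone $K$, then $y+tp\in M$ for all large $t$.
- (F2) A submonoid of $\mathbb N^2$ that lies in the cone spanned by two of its elements is finitely generated, by Dickson's lemma.

### 5.1. Cells

Write $S$ as a Boolean combination of linear inequalities and congruences. Choose primitive vectors $w_0=(1,0),w_1,\dots,w_d=(0,1)$ in counterclockwise order, including every direction in $\mathbb N^2$ of a boundary line of these inequalities. Put
$$\varphi_j(x)=\det(w_j,x),\qquad \|x\|=\max_j|\varphi_j(x)|.$$
A *wedge* is the open cone between two consecutive $w_j$.

For an integer $R$, put $Q=R!$. Two points of $\mathbb N^2$ lie in the same *cell* if they agree modulo $Q$ and, for each $j$, their values of $\varphi_j$ are equal, both greater than $R$, or both less than $-R$. We can compute $R_0$ such that $S$ is a union of cells for all $R\ge R_0$. A cell is *wide* if all $|\varphi_j|$ exceed $R$ on it.

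Choose $T>2R$, and call $x\in\mathbb N^2$ *outer* if $\|x\|\ge T-R$. We take $T$ so large that the following holds: if $x$ is outer and $|\varphi_j(x)|\le R$, then for each $l\ne j$ the value $\varphi_l(x)$ has the sign of $\varphi_l(w_j)$ and absolute value greater than $R$. Put $H=T+R$.

A *ray* is a set $x+\mathbb NQp\subseteq\mathbb N^2$, where $p$ is some $w_j$ or an integer vector in a wedge. Every ray eventually stays in one cell. A set *catches* a ray if it contains all but finitely many of its points.

Let $S=L_1\cup\dots\cup L_n$, with constants $c_i$ and groups $\Lambda_i$. Below we use an integer $R'>R$ subject to finitely many lower bounds, each computable from $R$. Let $F(R)$ meet all these bounds.

There are at most $n(d+2)$ numbers among the $|\varphi_j(c_i)|$ and the indices $[\mathbb Z^2:\Lambda_i]$. So one of the first $n(d+2)+1$ open intervals between successive terms of $R_0,F(R_0),F(F(R_0)),\dots$ contains none of them. Take this interval as $(R,R')$. Then $R$ is computably bounded, and **each of these numbers is at most $R$ or at least $R'$**.

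Call $L_i$ *dense* if its index is at most $R$, and *sparse* otherwise (the index may be infinite). A dense set has $Q\mathbb Z^2\subseteq\Lambda_i$. For a sparse set, every nonzero determinant of two vectors of $\Lambda_i$ has absolute value at least $R'$.

### 5.2. Replacing the linear sets

For $a<b$, write $\alpha=\varphi_a$ and $\beta=-\varphi_b$. Each statement below has a mirror image, obtained by exchanging the two ends $a$ and $b$. We use both forms.

**Lemma 5.2.** *Let $L=c+M\subseteq S$ have a two-dimensional cone $K$ that meets every wedge between $w_a$ and $w_b$. Suppose that $Q\mathbb Z^2\subseteq\Lambda$ or $b=a+1$. Put $\Lambda'=\Lambda+Q\mathbb Z^2$. Then $S$ contains every outer $x\in c+\Lambda'$ with $\alpha(x),\beta(x)>R$.*

**Proof.** If $|\varphi_j(x)|\le R$ for some $j$, then $a<j<b$. So $\Lambda'=\Lambda$, and $w_j$ is interior to $K$. In this case put $p=w_j$ and $y=x$.

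Otherwise $x$ lies in a wide cell. Choose $p\in M$ in the wedge of $x$ and interior to $K$, and choose $y\in c+\Lambda$ congruent to $x$ modulo $Q$.

In both cases, for large $t$, the point $y+tQp$ lies in the cell of $x$, and it lies in $L$ by (F1). □

**Lemma 5.3.** *In the situation of Lemma 5.2, suppose that $w_a\in K$ and $\alpha(c)<-R$. Let $s\ge0$, and let $K'=\operatorname{cone}(w_a,v)\subseteq\operatorname{cone}(w_a,w_b)$ be two-dimensional, with $v$ integral. There is a linear set $L'\subseteq S$, determined by $a,b,v,s,\Lambda'$ and $c\bmod Q$, whose constant $c'$ has $\alpha(c')<0$. It catches a ray $x+\mathbb NQp\subseteq S$ with $x\in c+\Lambda'$ in each of these cases:*

- *$p$ is interior to $K'$;*
- *$p=w_a$ and $\alpha(x)\ge-s$;*
- *$p=v=w_b$ and $\beta(x)\ge\beta(c')$.*

**Proof.** The ray $c+\mathbb NQw_a$ meets $L$ infinitely often. It eventually lies in a wide cell between $w_{a-1}$ and $w_a$, so this cell is contained in $S$. Let $c'$ be its first point, in a fixed enumeration, with $\alpha(c')\le-2s-T$ and $\beta(c')\ge T$. Put
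$$M'=\mathbb NQw_a\ \cup\ \{g\in\Lambda'\cap K'\mid \alpha(c'+g)\ge-s,\ \ c'+g+\mathbb NQw_a\subseteq S\}.$$
If $g,g'$ belong to the second part, both $\alpha$ and $\beta$ are at least $T$ on $c'+g+g'+\mathbb NQw_a$. Lemma 5.2 therefore shows that $M'$ is a monoid. It also shows that $M'$ contains large multiples of $Qv$. By (F2), $L'=c'+M'$ is a linear subset of $S$. In each listed case, $x+tQp-c'$ belongs to the second part of $M'$ for all large $t$. □

We now assign a replacement $L'\subseteq S$ to each $L=c+M$ in the cover.

**Dense sets.** Let $\operatorname{cone}(w_a,w_b)$ be the smallest cone of this form that contains $K$. Put $K'=\operatorname{cone}(u,v)$, where

- $u=w_a$ if $w_a\in K$, and $u=2w_a+w_{a+1}$ otherwise;
- $v=w_b$ if $w_b\in K$, and $v=w_{b-1}+2w_b$ otherwise.

Since $\beta(c)w_a+\alpha(c)w_b=\det(w_a,w_b)\,c\ge0$, a large $R'$ ensures that
$$\alpha(c)<-R\ \Longrightarrow\ \beta(c)>R. \tag{1}$$
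We say that $L$ *overhangs at $a$* if $w_a\in K$ and $\alpha(c)<-R$. By (1), it cannot overhang at both ends. If it overhangs, we take $L'$ from Lemma 5.3, with $s\ge H$ to be chosen below.

Suppose that $L$ does not overhang. Put $c^*=c$ if $\alpha(c),\beta(c)\ge-R$. Otherwise choose $c^*\in L$ congruent to $c$ modulo $Q$ with $\alpha(c^*),\beta(c^*)>R$. Let $c'$ be the first point of the cell of $c^*$. By (1), $\alpha(c')=\alpha(c)$ if $|\alpha(c)|\le R$, and $\alpha(c')>R$ otherwise. The same holds for $\beta$.

Let $J$ be the union of the sets
$$\begin{aligned}
&\{g\in\Lambda\mid\alpha(g),\beta(g)\ge T\},\\
&\{g\in M+\mathbb ZQw_a\mid\beta(g)\ge T\}&&\text{(included if }w_a\in K),\\
&\{g\in M+\mathbb ZQw_b\mid\alpha(g)\ge T\}&&\text{(included if }w_b\in K).
\end{aligned}$$
Both $\alpha$ and $\beta$ are nonnegative on $M\cup J$, so $J+(M\cup J)\subseteq J$.

We claim that $c'+J\subseteq S$. Each $x=c'+g$ with $g\in J$ is outer. If $\alpha(x),\beta(x)>R$, Lemma 5.2 applies. Otherwise, say $\alpha(x)\le R$. Then $g$ belongs to the second set, and $c'\in c+\mathbb ZQw_a$. Thus $x\in y+\mathbb ZQw_a$ for some $y\in L$. Since $w_a\in K$, we may take $y$ outer. As $|\alpha(x)|\le R$, the points $x$ and $y$ share a cell, which proves the claim.

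Put $L'=c'+(\{0\}\cup(J\cap K'))$. This set is linear by (F2).

For every dense $L$, the constructions show that $L'$ catches a ray $x+\mathbb NQp\subseteq S$ with $x\in c+\Lambda$ in the following cases.

- (i) $p$ is interior to $K'$.
- (ii) $p=w_a\in K$ and $\alpha(x)\ge\max(\alpha(c'),0)+T$.
- (iii) $p=w_a\in K$ and $\alpha(c)\le R$; and either $\alpha(x)>H$, or $\alpha(x)\ge-H$ and the ray meets $L$.
- (iv) $L$ overhangs at $a$, $p=w_a$ and $\alpha(x)\ge-s$.

For a set overhanging at $a=j$, let $s$ be the maximum of $H$ and the values $\max(\beta(c'),0)+T$ over all dense sets with $b=j$. This can be done in increasing order of $j$: such a value depends on another choice of $s$ only if its set overhangs at an index $a<j$. We choose the parameters for overhangs at $b$ symmetrically, in decreasing order.

**Sparse sets.** Say that $L$ *serves* a line $\varphi_j=h$, where $|h|\le H$, if it has infinitely many points on the line, two of which differ by $tw_j$ with $0<t\le nQ$. For large $R'$, the determinant bound shows that $L$ serves at most one line. There are three cases.

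- *$L$ serves no line.* Put $L'=\{c\}$ if $\|c\|\le R$, and $L'=\emptyset$ otherwise.
- *$L$ serves a line through $c$.* Let $g$ be the greatest common divisor of $Q$ and all $t$ with $tw_j\in M$. Choose $T_1>2R$ so that, on all lines $\varphi_j=h$ with $|h|\le H$, the cell of a point with coordinate sum at least $T_1$ depends only on the line and the residue modulo $Q$. Let $L'$ consist of the points of $(c+\mathbb Zgw_j)\cap\mathbb N^2$ with coordinate sum at least $T_1$, together with $c$ if $\|c\|\le R$. This set is linear, and each of its points shares a cell with a point of $L$.
- *$L$ serves a line not through $c$.* By symmetry, assume $\varphi_j(c)<h$. The determinant bound gives $\varphi_j(c)<-R$. The cone $K$ contains $w_j$ and meets the next wedge. Apply Lemma 5.3 with $a=j$, $b=j+1$, $v=w_{j+1}$ and $s=H$.

In the last two cases, $L'$ catches every ray in $S$ that lies on the served line and meets $L$.

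### 5.3. Completing the cover

**Lemma 5.4.** *The sets $L_1',\dots,L_n'$ cover all but finitely many points of $S$.*

**Proof.** The uncovered set is semilinear, so if it is infinite it contains infinitely many points of some ray in $S$. It therefore suffices to show that every ray $x+\mathbb NQp\subseteq S$ is caught.

We use the following observation. If a grid $y+Q\{0,\dots,n\}^2$ lies in $S$, some $L_i$ contains more than $n+1$ of its points. Three of these are not collinear, so $L_i$ is dense for large $R'$, and $y\in c_i+\Lambda_i$. If the same $L_i$ occurs for infinitely many translates of the grid in a direction $p'$, its cone contains $p'$.

Now let a wide cell lie in $S$, and let $w$ be a boundary direction of its wedge. Choose $p'$ in the wedge, closer to $w$ than any other extreme ray of the $n$ cones. The observation gives:

$(*)$ Some dense set has a coset $c+\Lambda$ containing the cell, and a cone that contains $w$ and meets the wedge.

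*Case 1: $p$ lies in the wedge between $w_j$ and $w_{j+1}$.* Apply $(*)$ at both boundaries. The two resulting cones $K'$ contain $\operatorname{cone}(w_j,w_j+2w_{j+1})$ and $\operatorname{cone}(2w_j+w_{j+1},w_{j+1})$. Their interiors cover the wedge, so (i) applies.

*Case 2: $p=w_j$ and $|\varphi_j(x)|\le H$.* Some $L_i$ contains two out of $n+1$ consecutive points of the ray infinitely often. If $L_i$ is sparse, it serves the line, and $L_i'$ catches the ray. If $L_i$ is dense, then $w_j\in K$. When $w_j$ is interior to $K$, use (i). Otherwise, say $a=j$. Then $\alpha(c)\le H<R'$, hence $\alpha(c)\le R$, and (iii) applies.

*Case 3: $p=w_j$ and $h=\varphi_j(x)>H$.* The case $h<-H$ is symmetric. Choose a grid congruent to $x$ modulo $Q$ on which $R<\varphi_j<R'$, and translate it by large multiples of $Qw_j$. We obtain a dense set with $x\in c+\Lambda$ and $w_j\in K$ that contains a point with $R<\varphi_j<R'$.

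If $w_j$ is interior to $K$, use (i). If $a=j$, then $\alpha(c)\le R$, and (iii) applies. If $b=j$, then $\beta(c)<-R$, so the set overhangs at $b$. The mirror image of (iv) then applies when $h\le s$.

When $h>s$, apply $(*)$ to the eventual cell of the ray with $w=w_j$. It gives a dense set for which $w_j$ is interior or $a=j$. By the choice of $s$, (i) or (ii) applies to this set. □

**Proof of Theorem 5.1.** The replacements are determined by data ranging over a finite set computable from $R$. For a dense set that does not overhang, these data are $a,b,K',\Lambda,c'$, the classes modulo $\mathbb ZQw_a$ of the elements of $M$ with $\alpha<T$, and the corresponding classes at $b$. For the other sets, the claim is immediate from the construction.

Each choice of data defines its sets in Presburger arithmetic. We keep the choices that give subsets of $S$, satisfy (F2) where it was used, and leave only finitely many points uncovered. These conditions are decidable, and representations can be found by search. So we can compute from $R$ a bound on the sizes of the $L_i'$ and on all uncovered points. We take $R'$ large relative to this bound too.

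Let $y$ be uncovered, and choose $i$ with $y\in L_i$. Since $c_i\le y$, we have $\|c_i\|<R'$, and hence $\|c_i\|\le R$. Thus $L_i'$ has constant $c_i$. Add $y-c_i$ to its periods, and do the same for every uncovered point. The enlarged sets remain in $S$:

- If $L_i$ is dense, it does not overhang, and the enlarged set lies in $c_i+(M\cup J)$.
- If $L_i$ is sparse and serves no line, the enlarged set lies in $L_i$.
- If $L_i$ is sparse and serves a line, then $c_i$ and $y$ lie on that line, by the determinant bound. The enlarged set lies in $L_i\cup L_i'$.

We have covered $S$ by at most $n$ linear subsets of computably bounded size. □

## 6. Applications to learning via queries

We use the membership, equivalence, subset and superset queries of [13], with arbitrary semilinear conjectures. A *restricted* query returns only yes or no. An unrestricted query also returns a counterexample.

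**Theorem 6.1.**

1. *For $k\le2$, some procedure identifies every semilinear $S\subseteq\mathbb N^k$ via restricted subset and superset queries, and halts with exactly $\rho(S)$ linear sets.*
2. *Let $k\ge5$ and $n\ge10$. No procedure identifies every semilinear $S\subseteq\mathbb N^k$, halts, and outputs at most $N(n)$ linear sets whenever $\rho(S)\le n$. This holds even with all four types of unrestricted queries.*
3. *Let $k\ge5$ and $n\ge10$. If a procedure has to halt only on targets of width at most $n$, it can identify them with at most $n$ linear sets. However, no procedure identifies these targets with at most $N(n)$ linear sets in time bounded by a recursive function of the minimum size of their representations.*

**Proof.** (1) Enumerate representations until a subset query and a superset query both succeed. Compute the width by Theorem 5.1, and search for an equivalent representation with that many linear sets. Dimension one embeds in dimension two.

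(2) Given a representation of $S$, Proposition 2.1 lets us simulate the teacher. Counting the linear sets in the output would then contradict Theorem 4.3.

(3) For the first assertion, enumerate only representations by at most $n$ linear sets. The second follows from Corollary 4.4, because the procedure must write its output. □

Representations of semilinear sets and equal matrix grammars for strictly bounded languages can be effectively converted into each other [13, Theorem 7.2]. Hence Theorem 6.1 also applies to these languages, with $k$ the number of letters and width measured on the Parikh image.

## 7. Concluding remarks

In the plane, a learning procedure can attain the width of its target. From dimension five on, no procedure that always halts can guarantee $o(2^n/\sqrt n)$ linear sets for targets of width $n$. The lower bound uses no complexity assumption, and it holds even when a representation of the target is given.

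Our construction needs five dimensions so that every linked pair spans a face of a cone. We have not determined how well the width can be approximated in dimensions three and four. Nor have we proved a matching upper bound in higher dimensions. We do not know whether some algorithm always finds a representation by $2^{O(\rho(S))}$ linear sets.
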